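# Internalization of Externalities in Interdependent Security: Polynomial-Factor NP-Hardness under Superlinear Risk Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population game model of interdependent security, a simple penalty leads selfish agents to the social optimum whenever risk exposure is a power function. We ask whether any efficiently computable penalty can do this, even approximately, when infections spread over an actual dependence graph.

We first show that, for every fixed rational exponent greater than one, the minimum social cost is NP-hard to approximate within $n^{1/71}$, where $n$ is the number of agents. This holds for identical agents on an undirected graph, and for every Lipschitz breach probability that decreases from one to zero. Second, if this probability is efficiently computable and the polynomial hierarchy does not collapse, every polynomial-time penalty scheme has approximate Nash equilibria that are inefficient by the same factor on some networks. Our main tool is an elementary proof that the minimum weight of an input accepted by a monotone circuit is NP-hard to approximate within a polynomial factor. Finally, for simple contagion with two levels of baseline vulnerability, we rule out every $n^{o(1)}$-approximation under the gap exponential time hypothesis.

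## I. Introduction

An organization that invests in security also protects the organizations connected to it. Since it is not rewarded for this, it tends to invest too little. This is the basic difficulty of *interdependent security* (IDS) [2]. The classical remedy is to *internalize* the externality through penalties.

La [1] studied this remedy using a population game, in which agents are distinguished only by their degrees and propagation is summarized by a *risk exposure* function. When the function is a power with exponent $b$, it suffices to charge each agent $b$ times its losses from indirect attacks. The resulting game has a unique Nash equilibrium (NE), and this NE is the best degree-based policy. The numerical studies in [1] use $b=1.1$ and $b=2$.

Two examples illustrate the kinds of exposure we consider.

**E1.** *Simple contagion:* A worm exploits an unpatched flaw. One infected neighbor is enough to compromise a vulnerable machine.

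**E2.** *Superlinear exposure:* An attacker combines credentials stolen from several partners of a firm, or sends a fraudulent request from several of its contacts. Doubling the number of compromised neighbors more than doubles the risk.

A regulator would like to know whether the conclusion of [1] survives on a real network, perhaps with a more elaborate penalty and a modest loss of efficiency. We allow the regulator to know the whole graph, to observe every investment and infection, and to use any polynomial-time rule. Our contributions are as follows.

1. For every rational $b>1$, approximating the minimum social cost within $n^{1/71}$ is NP-hard, even for identical agents on an undirected graph. The breach probability may be any fixed function satisfying Assumption 1, including the log-convex functions used in [1] (Section V-A).

2. In the same setting, unless $\mathrm{coNP}\subseteq\mathrm{MA}$, no polynomial-time penalty scheme keeps all approximate NEs within $n^{1/71}$ of the optimum. Here we also assume that the breach probability is efficiently computable (Section V-B).

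3. For simple contagion with two levels of baseline vulnerability, we give a gap-preserving reduction from densest $k$-subgraph. It excludes all factors $n^{o(1)}$ under the gap exponential time hypothesis (Gap-ETH). It excludes a fixed power of $n$ if densest $k$-subgraph is polynomially hard to approximate, as is conjectured (Section VI).

Asking all agents to invest the same, best chosen amount loses at most a factor of $n$. Thus, under the assumptions of the first two results, further computation can improve on this crude policy only in the exponent of its worst-case guarantee.

These are worst-case findings. Our networks have large degrees, and the loss to a single agent may be very small compared with the cost of protecting it. We make no claim about Chung–Lu graphs, and we have not optimized the exponent.

Section II reviews earlier work, Section III describes the model, and Section IV gives preliminary results. Sections V and VI contain our main findings, and Section VII concludes. The longer proofs are in the appendices.

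## II. Related Literature

Aspnes et al. [3] studied inoculation when infection passes with certainty between unprotected neighbors. In their model the social optimum can be approximated within $O(\log n)$ [4]. Acemoglu et al. [5] let investments determine the probability that an agent is vulnerable, as we do, and compared equilibria with optima. Lelarge and Bolot [6] analyzed security games on sparse random graphs. Mai et al. [7] gave convex relaxations for a mean-field epidemic model, which are exact when infection costs are high enough.

For independent transmissions along edges, Babay et al. [8] obtained bicriteria algorithms, including an $(O(n^{2/3}),O(n^{2/3}))$-approximation on general graphs. Kuhlman et al. [9] proved hardness results for blocking threshold contagions. Hardness under a rigid budget does not by itself give a large gap in social cost, because a planner may simply spend twice as much. We need instances that resist polynomial overspending.

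Our route passes through the *minimum monotone satisfying assignment* problem. For circuits of size $s$, probabilistically checkable proofs give hardness factors of the form $s^{o(1)}$ [11], [12]. Charikar et al. [14] obtained polynomial factors under an average-case conjecture. Umans [13] obtained them when the monotone function is described by a more general circuit, which need not consist of monotone gates. We are not aware of an earlier polynomial-factor NP-hardness result for circuits of AND and OR gates, which is what a contagion can simulate.

We use several known ideas. Fingerprinting by polynomial evaluation is classical, and Marx [15] used hashing in monotone circuits to prove parameterized inapproximability. One-way gadgets in undirected threshold networks appear in Chen [10]. Our passage from hardness of approximation to inefficient equilibria follows Roughgarden [16].

## III. Model and Problem Formulation

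### A. Investments and propagation

The $n$ agents are the vertices of an undirected dependence graph $G$. Agent $v$ invests $a_v\ge0$ and is then *vulnerable* with probability $\nu_v\,p(a_v)$. Here $\nu_v\in(0,1]$ is its baseline vulnerability, as in [18].

**Assumption 1.** The function $p:[0,\infty)\to[0,1]$ is nonincreasing and $\Lambda$-Lipschitz for some $\Lambda>0$, with $p(0)=1$ and $p(a)\to0$ as $a\to\infty$.

Examples are $e^{-\zeta a}$ and the function $(1+a)^{-\zeta}$ of [1], for any $\zeta>0$.

*a) Direct attacks.* Each agent is attacked with probability $\tau$. A vulnerable agent that is attacked is infected in round zero.

*b) Indirect attacks.* Each agent has a resistance $\xi_v$, uniform on $(0,1]$. A vulnerable agent with $j$ infected neighbors is infected in the next round if
$$
(j/\Theta)^b\ \ge\ \xi_v ,
$$
where $\Theta$ is a positive integer. Infected agents remain infected. All the random choices above are independent.

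This is a general threshold process [17], and it is an agent-level analogue of the power function in [1]. When $\Theta=1$, it is the simple contagion of E1, whatever the value of $b$.

### B. Social cost

The cost of agent $v$ is $a_v+L\Pr(v\text{ is eventually infected})$. The social cost is therefore
$$
C(\mathbf a)=\sum_v a_v+L\cdot\mathbb E[\text{number of infected agents}],
$$
and we denote its minimum by $\mathrm{OPT}$.

The function $p$ and the exponent $b$ are fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. An *instance* consists of $G$, $\Theta$ and rational numbers $\tau$, $L$ and $\nu_v$. We say that the agents are *identical* if every $\nu_v$ equals one.

### C. Penalty schemes

A *polynomial-time penalty scheme* consists of two polynomial-time algorithms.

- The first reads the instance and gives each agent a nonempty finite menu of permitted investments.
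- The second, which may be randomized, reads the instance, all chosen investments and the record of vulnerabilities, attacks and infections. It assigns each agent a payment of either sign.

Investments and payments are bounded by a polynomial in the size of the instance. Payments are added to private costs and, being transfers, are excluded from the social cost. The definition covers penalties proportional to losses, liability for the losses of others, subsidies and outright mandates.

A profile of mixed strategies is an *$\varepsilon$-NE* if no agent can reduce its expected cost by more than $\varepsilon$.

## IV. Preliminaries

It is convenient to generate vulnerability in two independent steps. Agent $v$ is *susceptible* with probability $\nu_v$ and *hardened* with probability $1-p(a_v)$. It is vulnerable when it is susceptible and not hardened.

**Lemma 1.** (i) The expected number of hardened agents is at most $\Lambda\sum_v a_v$. (ii) Some profile with equal investments has social cost at most $n\cdot\mathrm{OPT}$.

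**Proof.** Part (i) follows from $1-p(a)\le\Lambda a$. For (ii), raise all investments in an optimal profile to the largest one. This multiplies the spending by at most $n$. It does not increase the losses, because the infected set is monotone in the set of vulnerable agents. ∎

In the NP-complete *exact cover* problem [19], we are given subsets $S_1,\dots,S_m$ of a universe and must decide whether some of them partition it. By adding empty sets, we may assume that $m$ is large and that the universe has at most $m$ elements.

A *monotone circuit* has inputs, the constants 0 and 1, and AND and OR gates with two arguments. The *weight* of an input vector is its number of ones.

**Theorem 1.** Given an exact cover instance and an integer $\gamma\ge1$, one can construct, in time polynomial in $m$ and $\gamma$, a monotone circuit $\Phi$ of size $O(m^{17}\gamma^8)$ and a positive integer $k=O(m^5\gamma^2)$ with the following properties.

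(i) If there is an exact cover, $\Phi$ accepts an input of weight $k$.

(ii) Otherwise, $\Phi$ rejects every input of weight at most $\gamma k$.

**Proof.** See Appendix A. ∎

Taking $\gamma$ to be a large power of $m$ shows that, for every $\varepsilon>0$, the minimum accepted weight is NP-hard to approximate within $s^{1/8-\varepsilon}$ for circuits of size $s$.

The circuit imitates the exponential-time dynamic program for exact cover, but stores only fingerprints of partial solutions. Normally the number of partial solutions doubles at each step, and their fingerprints soon collide. Here a partial solution survives a step only if the input pays for its fingerprints. A light input can keep only a few alive, and on these few, some fingerprint makes no errors.

## V. Main Results: Limits of Internalization

### A. Approximating the social optimum

**Theorem 2.** Fix a rational $b>1$ and a function $p$ satisfying Assumption 1. There is a polynomial-time algorithm that maps an exact cover instance to an instance with $n$ identical agents and a number $K\ge1$ such that

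(i) $\mathrm{OPT}\le K$ if there is an exact cover, and

(ii) $\mathrm{OPT}\ge4n^{1/71}K$ otherwise.

In particular, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{1/71}$.

**Proof.** See Appendix B. ∎

The exponent does not deteriorate as $b$ approaches one. Any superlinearity lets a small level of infection die out while a large one propagates. This is enough to build one-way wires and logic gates in an undirected graph.

For statements that involve simulating the contagion, we need one more assumption.

**Assumption 2.** For rational $a$, the value $p(a)$ can be computed within $\delta$ in time polynomial in $1/\delta$ and the length of $a$.

**Corollary 1.** Fix a rational $b>1$ and suppose that Assumptions 1 and 2 hold. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every instance with identical agents, a profile of cost at most $n^{1/71}\mathrm{OPT}$.

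**Proof.** The instances of Theorem 2 have $L\le1$. Hence polynomially many simulations estimate the cost of the returned profile within $1/2$, with high probability. Comparing the estimate with $3n^{1/71}K$ decides exact cover. ∎

### B. Inefficiency under penalties

Corollary 1 applies to any efficient process in which a regulator and the agents adjust to each other for polynomially many rounds. One might still hope for a scheme whose equilibria are all efficient, although they are hard to find. The next theorem excludes this for approximate equilibria.

**Theorem 3.** Fix a rational $b>1$, and suppose that Assumptions 1 and 2 hold and that $\mathrm{coNP}\not\subseteq\mathrm{MA}$. For every polynomial-time penalty scheme and every integer $c\ge1$, there are instances with arbitrarily many identical agents on which some $n^{-c}$-NE has expected social cost greater than $n^{1/71}\mathrm{OPT}$.

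**Proof.** See Appendix C. ∎

The inclusion $\mathrm{coNP}\subseteq\mathrm{MA}$ would collapse the polynomial hierarchy [20].

Theorem 3 is consistent with [1]. In the population game, all externalities pass through one number, the average vulnerability of a neighbor, and one price can correct them. On an actual graph, the value of an investment depends on exactly which other agents are protected.

## VI. Effects of Baseline Vulnerability under Simple Contagion

We now take $\Theta=1$, so that infection fills the *clusters*, that is, the connected components of vulnerable agents. The gates used for Theorem 2 are no longer available. Nevertheless, the problem remains hard when some agents are rarely susceptible.

For a graph $H$, let $e_k(H)$ be the largest number of edges spanned by $k$ vertices.

**Theorem 4.** Under Assumption 1, there are a constant $C_0$ and a polynomial-time algorithm with the following property. Its input is a simple graph $H$ on $m\ge C_0$ vertices and integers $2\le k\le m$ and $1\le\ell\le|E(H)|$. Its output is a number $K>0$ and an instance with $m\le n\le m^{C_0}$, $\Theta=1$, $\tau=1/n$ and two values of baseline vulnerability, such that

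(i) $\mathrm{OPT}\le C_0K$ if $e_k(H)\ge\ell$, and

(ii) $\mathrm{OPT}\ge\sqrt\gamma\,K/C_0$ if $e_k(H)\le\ell/\gamma$ for some $\gamma\ge100$.

**Proof.** See Appendix D. ∎

Gap-ETH asserts that, for some $\delta>0$, no subexponential-time algorithm distinguishes satisfiable 3SAT formulas from those in which every assignment violates a $\delta$ fraction of the clauses. Under this hypothesis, Manurangsi [21] proved that, for every function $f(m)\to0$, no polynomial-time algorithm distinguishes $e_k(H)=\binom k2$ from $e_k(H)\le m^{-f(m)}\binom k2$. Theorem 4 therefore gives the following.

**Corollary 2.** Suppose that Assumption 1 holds, and consider simple contagion with two values of baseline vulnerability.

(i) Under Gap-ETH, $\mathrm{OPT}$ has no polynomial-time $n^{o(1)}$-approximation.

(ii) Suppose that, for some $\varepsilon>0$, $e_k(H)$ has no polynomial-time $m^\varepsilon$-approximation, as the dense versus random conjecture [22] predicts. Then, for some $\varepsilon'>0$, $\mathrm{OPT}$ has no polynomial-time $n^{\varepsilon'}$-approximation.

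The reduction places the network just above its cascade threshold. Protecting a single agent then has almost no effect, while protecting certain pairs removes a few transmission routes. The cheapest way to prevent a cascade is to find a small set that contains many such pairs.

## VII. Conclusions

Under superlinear risk exposure, the exact internalization available in the population game has no efficient counterpart on general graphs, unless the polynomial hierarchy collapses. The unavoidable inefficiency of approximate equilibria is a power of the network size, even with identical agents and log-convex breach probabilities. Better guarantees must therefore restrict the graph or the other parameters.

We have not determined the best exponent. We also leave open whether polynomial-factor hardness for simple contagion follows from $\mathrm P\ne\mathrm{NP}$ alone.

## Appendix A: Proof of Theorem 1

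Let $\lambda=2m\gamma$, and choose a prime $q$ with $6m^2\lambda^2<q\le12m^2\lambda^2$. Number the elements of the universe from zero. In $\mathbb F_q[z]$, let
$$
f_j(z)=\sum_{i\in S_j}z^i,
$$
and let $f^*$ be the same sum over the whole universe. Since $q>m$, an exact cover exists if and only if $f^*$ is a subset sum of $f_1,\dots,f_m$. All these polynomials and their sums have degree less than $m$, so two distinct ones agree at fewer than $m$ points.

**The circuit.** The inputs are $I_j(h,u)$ for $1\le j\le m$ and $h,u\in\mathbb F_q$. Let $R_0(h,h',u,u')$ be the constant 1 if $u=u'=0$, and 0 otherwise. For $j=1,\dots,m$ and all $h,h',u,u'\in\mathbb F_q$, define
$$
\begin{aligned}
E_j(h,h',u,u')&=R_{j-1}(h,h',u,u')\vee R_{j-1}\big(h,h',u-f_j(h),u'-f_j(h')\big),\\
A_j(h,u)&=\bigwedge_{h'}\ \bigvee_{u'}\big(E_j(h,h',u,u')\wedge I_j(h',u')\big),\\
R_j(h,h',u,u')&=E_j(h,h',u,u')\wedge A_j(h,u).
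\end{aligned}
$$
The output is $\bigwedge_h A_m(h,f^*(h))$. The size is $O(mq^4)=O(m^{17}\gamma^8)$. We set $k=mq$.

**Part (i).** Given an exact cover, let $y_j$ be the sum of the chosen $f_i$ with $i\le j$. Set $I_j(h,y_j(h))=1$ for all $j$ and $h$, and set all other inputs to zero. The weight is $k$. By induction on $j$,
$$
A_j(h,y_j(h))=R_j\big(h,h',y_j(h),y_j(h')\big)=1\quad\text{for all }h,h'.
$$
Since $y_m=f^*$, the circuit accepts.

**Part (ii).** Suppose that $\Phi$ accepts an input of weight at most $\gamma k=\lambda q/2$. We show that an exact cover exists. Say that $h$ *separates* a set of polynomials if their values at $h$ are distinct.

We define sets $Y_j$ of subset sums with $|Y_j|\le\lambda$, starting from $Y_0=\{0\}$. Put
$$
Y_j^+=Y_{j-1}\cup(Y_{j-1}+f_j).
$$
At most $m\binom{2\lambda}2<q/2$ points fail to separate $Y_j^+$. Fewer than $q/2$ points $h$ have more than $\lambda$ values $u$ with $I_j(h,u)=1$. Choose a point $h_j$ of neither kind, and let
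$$
Y_j=\{y\in Y_j^+ : I_j(h_j,y(h_j))=1\}.
$$
Then $|Y_j|\le\lambda$, as required.

Next, fix one point $h$ that separates $Y_j^+\cup\{f^*\}$ for every $j$. It exists because at most $m^2\binom{2\lambda+1}2\le3m^2\lambda^2<q$ points are excluded. We claim that, for all $j,h',u,u'$,
$$
R_j(h,h',u,u')=1\ \Longrightarrow\ (u,u')=(y(h),y(h'))\text{ for some }y\in Y_j. \tag{1}
$$

This is clear for $j=0$. Suppose that it holds for $j-1$. Then
$$
E_j(h,h',u,u')=1\ \Longrightarrow\ (u,u')=(y(h),y(h'))\text{ for some }y\in Y_j^+. \tag{2}
$$
Applying (2) to the term $h'=h_j$ in the definition of $A_j$ gives
$$
A_j(h,u)=1\ \Longrightarrow\ u=\tilde y(h)\text{ for some }\tilde y\in Y_j. \tag{3}
$$
If $R_j(h,h',u,u')=1$, both (2) and (3) apply, and $y(h)=u=\tilde y(h)$. Because $h$ separates $Y_j^+$, we have $y=\tilde y\in Y_j$. This proves (1), and with it (3), for all $j$.

Finally, acceptance implies $A_m(h,f^*(h))=1$. By (3), some $\tilde y\in Y_m$ agrees with $f^*$ at $h$. By the choice of $h$, $\tilde y=f^*$. Thus $f^*$ is a subset sum. ∎

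## Appendix B: Proof of Theorem 2

**Constants.** Since $b>1$, we can fix an integer $r\ge4$ such that $x=1/r$ satisfies
$$
(3x)^b\le x/2,\qquad (3/4+x)^b+x/2<3/4. \tag{4}
$$
Let $\phi(z)=(z+x)^b+x/2$. The function $\phi(z)-z$ is convex and is negative at $x$ and at $3/4$. It is therefore at most a negative constant on $[x,3/4]$. Hence the sequence $z_0=3/4$, $z_i=\phi(z_{i-1})$ reaches $z_D\le x$ for some constant $D\ge1$. Also fix $a^*$ with $p(a^*)\le x/2$.

Assume $m\ge r$ and apply Theorem 1 with $\gamma=m^4$. The circuit $\Phi$ has size $O(m^{49})$, and $w:=m^4k=O(m^{17})$. Set
$$
\Theta=2rm^3,\qquad \tau=\frac1{4m},\qquad L=m^{-53}.
$$

**The network.** A *unit* is a set of $\Theta$ agents, which we may cut into $r$ *cells* of size $x\Theta$ or into two *halves*. To *join* two sets is to add all edges between them.

We take $2w$ copies of $\Phi$. They share their inputs, but each has its own gates and its own two constants. Every input, constant and gate is represented by a *bus*, which is a sequence of units with consecutive units joined. The first unit is the *root*. The others are *taps*, and a new tap is appended whenever one is required below.

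- *Input, or constant 0.* The root is joined to $8m\Theta$ new agents, called its *feeders*.
- *Constant 1.* Nothing is added.
- *AND gate.* Each cell of the root is joined to two new taps, one from each argument.
- *OR gate.* The root has *height* $D$. Each cell of a unit of height $i\ge1$ is joined to its own new unit of height $i-1$. In each unit of height zero, one half is joined to a new tap of the first argument, and the other half to a new tap of the second.

The bus of each output gate consists of its root followed by a *tail* of $m^{50}$ units.

There are $O(wm^{49}\Theta)$ agents outside the tails, and $n=O(wm^{50}\Theta)=O(m^{70})$. An infected bus will represent the value 0.

**The cost when there is no exact cover.** Consider a profile with $\sum_v a_v\le w/(2\Lambda)$. By Lemma 1 and Markov's inequality, at most $w$ agents are hardened with probability at least $1/2$. Each set of feeders receives $2\Theta$ direct attacks in expectation. By the Chernoff bound, all these sets receive at least $\Theta$ attacks with probability at least $1-ne^{-\Theta/4}$. For large $m$, both events hold with probability at least $1/4$. Suppose that they do.

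Give an input the value 1 if its bus or its feeders contain a hardened agent. This input vector has weight at most $w=\gamma k$, so $\Phi$ evaluates to 0. Moreover, at least $w$ copies contain no hardened agent.

In such a copy, every bus with value 0 becomes fully infected. To see this, recall that a vulnerable agent with $\Theta$ infected neighbors is infected with certainty, and proceed along the circuit.

- An input or constant with value 0 is infected by its feeders.
- An AND gate with value 0 has an argument with value 0, whose taps infect every cell of the root.
- An OR gate with value 0 has both arguments equal to 0. All its units of height zero are infected, and then all higher ones.

In each case the infection continues along the bus. Thus at least $w$ tails are infected, and the expected loss is at least
$$
\tfrac14Lwm^{50}\Theta=\tfrac14km\Theta=\Omega(km^4).
$$
Every other profile spends more than $w/(2\Lambda)$. Therefore,
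$$
\mathrm{OPT}=\Omega(km^4). \tag{5}
$$

**The cost when there is an exact cover.** Fix an accepted input of weight $k$, and evaluate all copies on it. Invest $a^*$ in every agent of the roots of the $k$ inputs with value 1, and nothing elsewhere. We call these roots *protected*. The spending is $k\Theta a^*$.

We monitor the protected roots, to which we assign the *cap* $c=x$, and the following sets, to which we assign a cap $c$ and a *pressure* $e$.

| Monitored set | Cap $c$ | Pressure $e$ |
|---|---|---|
| Unit of height $i\ge1$ in an OR gate with value 1 | $z_i$ | $z_{i-1}+x$ |
| Half joined to a tap with value 1 | $x$ | $2x$ |
| The $i$th unit of a tail | $c_i=\max\{2^{-i}x,1/m\}$ | $3c_i$ |
| Any other unprotected unit of a bus with value 1 | $x$ | $3x$ |

By (4) and $1/m\le x$, every row satisfies
$$
e^b+\frac1{2m}\le c. \tag{6}
$$

We claim that, as long as each monitored set contains at most $c\Theta$ infected agents, an agent in a set of the table has at most $e\Theta$ infected neighbors. We check the rows in order, noting that a cell never contributes more than its size $x\Theta$.

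1. The agent is adjacent to one unit of height $i-1$. It is also adjacent to one cell above it or, if $i=D$, to at most one bus unit with cap at most $x$. For $i=1$, the lower unit has a monitored half, because some argument has value 1. It therefore contains at most $(1/2+x)\Theta\le z_0\Theta$ infected agents.
2. The agent is adjacent to one monitored tap and one cell.
3. The agent is adjacent to at most two units, with caps at most $2c_i$ and $c_i$. For $i=1$, this uses the fact that the output has value 1.
4. The agent is adjacent to at most three sets. Each is a cell or is monitored with cap at most $x$. For the root of an AND gate, this uses the fact that both arguments have value 1.

Call an agent of a protected root *weak* if it is vulnerable. Call an agent in a set of the table *weak* if it is directly attacked or has $\xi_v\le e^b$. By (6) and the choice of $a^*$, agents are weak independently, each with probability at most $c-1/(4m)$. By Hoeffding's inequality, a given monitored set has more than $c\Theta$ weak agents with probability at most
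$$
\exp\big(-\Theta/(8m^2)\big)\le e^{-m}.
$$

Suppose that this happens for no monitored set. The claim then shows, by induction on the rounds, that only weak agents are ever infected within monitored sets. Each tail thus contains at most $\sum_i c_i\Theta\le(1+m^{49})\Theta$ infected agents.

Counting all agents outside the tails as infected, the expected number of infections is $O(wm^{49}\Theta)+n^2e^{-m}$. Hence
$$
\mathrm{OPT}=O(k\Theta)=O(km^3). \tag{7}
$$

Let $K$ be the bound in (7). The ratio of (5) to (7) is $\Omega(m)=\Omega(n^{1/70})$, which exceeds $4n^{1/71}$ for large $m$. ∎

## Appendix C: Proof of Theorem 3

Let $\varepsilon=n^{-c}$. Suppose that, on all sufficiently large instances with identical agents, every $\varepsilon$-NE costs at most $n^{1/71}\mathrm{OPT}$. We give a Merlin–Arthur protocol for the nonexistence of an exact cover.

Arthur constructs the instance of Theorem 2 and the menus. Merlin sends a mixed strategy for each agent. All costs are polynomially bounded, and by Assumption 2 the game can be simulated to any inverse-polynomial accuracy. Hence, with high probability, Arthur can estimate the gain from every unilateral pure deviation within $\varepsilon/4$ and the expected social cost within $1/2$. He accepts if all estimated gains are at most $\varepsilon/2$ and the estimated social cost is at least $3n^{1/71}K$.

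Suppose that there is no exact cover. The finite game has a mixed NE by Nash's theorem. Rounding its probabilities to a fine enough inverse-polynomial grid gives an $\varepsilon/4$-NE with a short description. Its cost is at least $\mathrm{OPT}\ge4n^{1/71}K$, so Arthur accepts it with high probability.

Suppose that there is an exact cover. A profile that is not an $\varepsilon$-NE fails the first test with high probability. An $\varepsilon$-NE costs at most $n^{1/71}K$, and fails the second with high probability.

Thus $\mathrm{coNP}\subseteq\mathrm{MA}$, contrary to the assumption. ∎

## Appendix D: Proof of Theorem 4

We use two standard facts.

**(F1)** For every perfect square $T$, there is an explicit 8-regular multigraph on $T$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [23, Section 8].

**(F2)** If $0<\delta\le1$ and $\delta^3N\to\infty$, a uniformly random graph with $N$ vertices and at least $(1+\delta)N/2$ edges has a component of size $\Omega(\delta N)$ with probability tending to one [24, Chapter 5].

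Below, $o(1)$ refers to $m\to\infty$.

**Parameters.** Let $d=8^j$, where $j$ is the least integer with $(5\sqrt2/8)^j\le1/(100m^2)$. Set
$$
\Delta=4md,\qquad \eta=\frac1{100m^2\Delta^2},\qquad T=\eta^{-8}.
$$
Let $M$ be the $j$th power of the adjacency matrix in (F1). Its row sums are $d$, and its nontrivial eigenvalues are at most $d/(100m^2)$ in absolute value.

Create a *switch* $(i,\alpha)$ for each vertex $i$ of $H$ and each $\alpha\in\{1,\dots,T\}$. For each edge $ii'$ of $H$ with $i<i'$, create $M_{\alpha\alpha'}$ *junctions* whose two switches are $(i,\alpha)$ and $(i',\alpha')$. There are $S=|E(H)|\,dT$ junctions, and each switch belongs to at most $md$ of them.

Each junction has two opposite *sides*. Two sides, possibly equal, are *near* if their junctions have a common switch. A side is near at most $\Delta$ sides. Let $Q$ be the number of ordered pairs of near sides, so that $2S\le Q\le2S\Delta$. Define
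$$
\theta=\frac{\ell dT}Q,\qquad N=\lceil\eta^2Q(1-\theta)\rceil,\qquad W=m^3Q,\qquad \nu=\frac\eta{NW}.
$$
Since $|E(H)|\le m^2/2$ and $N\ge\eta^2T$, we have
$$
100\Delta\eta\le\theta\le\tfrac12,\qquad \theta^3N\ge\eta^{-3}\ge m. \tag{8}
$$

**The network.** The switches are agents with baseline vulnerability 1. So are the members of $N$ disjoint cliques of size $W$, called *hubs*.

For every side and every hub, create $W$ *connectors* with baseline vulnerability $\nu$. A connector is adjacent to all members of its hub and to both switches of its junction. Two connectors are adjacent if their sides are near, unless these are the opposite sides of one junction.

There are $n=m^{O(1)}$ agents. Set $K=kT$, $\tau=1/n$ and $L=nK\theta/(W^2N)$.

A cluster of size $s$ is attacked with probability between $s/(2n)$ and $s/n$. So, if $\chi$ denotes the expected sum of squared cluster sizes, the expected loss is within a factor of two of
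$$
\frac{K\theta\chi}{W^2N}. \tag{9}
$$

Call a junction *closed* if both its switches are hardened, and let $Z$ be the number of closed junctions. Two sides are *linked* if they are near and are not the opposite sides of a closed junction. There are $Q-2Z$ ordered linked pairs. Two distinct connectors are adjacent or have a common vulnerable switch exactly when their sides are linked.

**Part (i).** Take $k$ vertices spanning at least $\ell$ edges. In each of their $kT$ switches, invest a constant $a^*$ with $p(a^*)\le1/10$. Then $\mathbb EZ\ge0.81\,\ell dT$. One switch changes $Z$ by at most $md$. By the bounded differences inequality, $Z\ge\frac34\ell dT$ except with probability $e^{-\Omega(T/m^3)}$. Condition on switch states for which this holds.

Contract each hub to a point. A simple path between two hubs splits into segments from hub to hub. Each segment uses at least two connectors, consecutive connectors lie in linked sides, and no connector is repeated along the path.

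The expected number of vulnerable connectors is $\eta$ in each side, and $\eta/N$ for a given side and hub. Hence the total probability of all connector sequences that can form a segment from a given hub is at most
$$
\rho=\frac1N\Big(\eta^2(Q-2Z)+\sum_{i\ge3}Q\Delta^{i-2}\eta^i\Big)
\le\frac{1-3\theta/2+2\Delta\eta}{1-\theta}\le1-\frac\theta4 .
$$
Since the segments of a path use distinct connectors, their probabilities multiply. The cluster of a hub therefore contains at most $\sum_{i\ge0}\rho^i\le4/\theta$ hubs in expectation.

The number of vulnerable agents outside the hubs is at most $mT$ plus a binomial variable with mean $2S\eta$. Its second moment is $O(W^2)$. Including the exceptional switch states, we get $\chi=O(W^2N/\theta)$. By (9), the loss is $O(K)$, and so is the spending.

**Part (ii).** Let $\sigma=\sqrt\gamma/10$. Since $e_k(H)\ge1$, we have $\gamma\le m^2$ and $1\le\sigma\le m$. It suffices to show that a profile with $\Lambda\sum_v a_v\le\sigma K$ has expected loss $\Omega(mK)$.

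*Step 1: few junctions close.* Let $x_i$ be the average hardening probability of the switches $(i,\alpha)$. Then $\sum_i x_i\le\sigma k$. The eigenvalue bound on $M$ gives
$$
\mathbb EZ\le dT\Big(\sum_{ii'\in E(H)}x_ix_{i'}+\frac1{200}\Big).
$$
Form a random vertex set $U$ by including each $i$ independently with probability $x_i/\sigma$. By averaging over its $k$-subsets when $|U|>k$, the number of edges it spans is at most
$$
e_k(H)\Big(1+\frac{|U|(|U|-1)}{k(k-1)}\Big).
$$
Taking expectations yields $\sum_{ii'}x_ix_{i'}\le3\sigma^2e_k(H)\le0.03\,\ell$. By Markov's inequality, $Z\le\ell dT/4$ with probability at least $0.86$. Condition on such switch states.

*Step 2: the other investments are negligible.* The expected number of hardened hub members and connectors is at most $\sigma K\le m^2T\le W/m$. Thus, with probability $1-o(1)$, each hub keeps at least $W/2$ vulnerable members. Also, some susceptible connector is hardened with probability at most $\nu W/m=o(1)$. At a cost of $o(1)$ in probability, we may treat all susceptible connectors as vulnerable.

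*Step 3: a large cluster forms.* Give each connector an independent Poisson number of *marks* with mean $-\ln(1-\nu)$, and declare it susceptible if it is marked. The numbers of marks in the sides are independent Poisson variables with a common mean in $[\eta,2\eta]$. Given these numbers, the hubs of the marks are independent and uniform.

Call two marks an *isolated pair* if their sides are linked and no third mark lies in a side near either. Isolated pairs are disjoint, and each side meets at most one. Their number $P$ satisfies
$$
\mathbb EP\ge\tfrac12(Q-2Z)\,\eta^2e^{-4\Delta\eta}\ge\tfrac12\eta^2Q\,(1-0.54\,\theta).
$$
Changing the number of marks in one side changes $P$ by at most $\Delta$. By the bounded differences inequality and (8), $P$ falls more than $\theta\eta^2Q/100$ below its mean with probability at most $e^{-2\eta^6Q}=o(1)$. Hence, with probability $1-o(1)$,
$$
P\ge\tfrac12\eta^2Q\,(1-0.56\,\theta)\ge(1+\theta/3)N/2 .
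$$

Each isolated pair connects two independent uniform hubs. Among the first $\lceil(1+\theta/3)N/2\rceil$ pairs, the expected number of loops and repetitions is $O(1)$. So, with probability $1-o(1)$, they supply a uniformly random graph on the hubs with at least $(1+\theta/4)N/2$ edges. By (8) and (F2), it has a component with $\Omega(\theta N)$ hubs, again with probability $1-o(1)$.

Combining the three steps, a cluster of size $\Omega(\theta NW)$ exists with probability at least $1/2$ for large $m$. Thus $\chi=\Omega(\theta^2N^2W^2)$. By (8) and (9), the expected loss is $\Omega(K\theta^3N)=\Omega(mK)$. ∎
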